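# How Far Can You Believe What You See? Exact Extrapolation Exponents for Implicit Constraint Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Constraint Q-learning (ICQ) evaluates only the state-action pairs in the dataset, and its error was observed to be insensitive to the number of agents. However, its constraint acts on one decision at a time, while importance weights multiply over time and over agents. We determine how far this lets the policy move from the data. Let returns lie in $[0,R]$, let $\alpha$ be the temperature, and put $\beta=R/\alpha$. Uniformly in the horizon, the worst-case probability that ICQ assigns to an event of behavior probability $\varepsilon$ scales with the exponent

$$\kappa^*(\beta)=\Big(1+\max_{0\le v\le 1}(1-v)(e^{\beta v}-1)\Big)^{-1}$$

in $\varepsilon$. As a result, the extrapolation error of tabular ICQ decays with the exact worst-case exponent $\min\{1/2,\kappa^*\}$ in the sample size, without any coverage assumption. For the decentralized actor with $n$ agents, the exponent tends to $(1-\xi/4)_+^2$ as $n\to\infty$ with $\beta\sqrt n\to\xi$. It is zero whenever $(n-1)\beta^2>16$, even if the linear value decomposition is exact.

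## 1 Introduction

Offline reinforcement learning (RL) must estimate the return of a new policy from data collected by another one. The gap between the estimate and the true return is the extrapolation error [2]. Yang et al. [1] proposed ICQ to control it. ICQ re-weights the actions in the dataset by $\exp(Q/\alpha)$, and its multi-agent version, ICQ-MA, projects the resulting policy onto individual policies.

However, the error analysis in [1] concerns deterministic tasks. In a stochastic task, a seen action can have been lucky, or can lead to an unseen state. The error then depends on how often the policy reaches regions where data are scarce. Each ICQ weight is at most $e^{\beta}$, but over $T$ steps and $n$ agents this gives only $e^{\beta nT}$. We therefore ask: *does the implicit constraint keep whole trajectories near the data, and for how many agents?*

We give three answers.

- **The horizon is harmless.** The trajectory weight of the joint ICQ policy has bounded moments up to an explicit critical order, which depends only on $\beta$ (Theorem 1).
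- **The temperature sets the statistical rate.** The square-root rate holds above $\alpha\approx0.48R$. Below that temperature the rate is a smaller power, which we find exactly (Theorem 2).
- **Decentralization has a critical team size.** It is asymptotic to $16(\alpha/R)^2$. Beyond it, the ICQ-MA actor can put constant probability on trajectories that are exponentially rare in the data (Theorem 3).

## 2 Background

**Notation.** A task is an undiscounted Dec-POMDP with $n$ agents, a finite horizon $T$, and finitely many states, actions, observations and rewards. Agent $i$ has action-observation history $\tau^i$, and $\boldsymbol\tau$ is the joint history. Episodes that end early are padded with a single dummy action. Every feasible trajectory has return $G\in[0,R]$.

We write $P_\pi$ for the trajectory law of a policy $\pi$, and $J(\pi)=\mathbb E_\pi G$. The behavior policy is $\mu$. The *trajectory weight* of $\pi$ is

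$$\rho=\frac{P_\pi}{P_\mu}=\prod_t\rho_t,\qquad \rho_t=\frac{\pi(\boldsymbol a_t\mid\boldsymbol\tau_t)}{\mu(\boldsymbol a_t\mid\boldsymbol\tau_t)}.$$

**Implicit Constraint Q-learning.** The operator of [1] is

$$\mathcal T_{\rm ICQ}Q(\boldsymbol\tau,\boldsymbol a)=\mathbb E\left[r+\frac{\mathbb E_{\boldsymbol a'\sim\mu}\,e^{Q(\boldsymbol\tau',\boldsymbol a')/\alpha}Q(\boldsymbol\tau',\boldsymbol a')}{\mathbb E_{\boldsymbol a'\sim\mu}\,e^{Q(\boldsymbol\tau',\boldsymbol a')/\alpha}}\;\middle|\;\boldsymbol\tau,\boldsymbol a\right].$$

By backward induction it has a unique fixed point, which is the action-value function of the policy $\pi\propto\mu e^{Q/\alpha}$. Past rewards do not depend on the current action, so equivalently

$$\pi(\boldsymbol a\mid\boldsymbol\tau)\propto\mu(\boldsymbol a\mid\boldsymbol\tau)\exp\big(\mathbb E_\pi[G\mid\boldsymbol\tau,\boldsymbol a]/\alpha\big).\tag{1}$$

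We call $\pi$ the *ICQ policy*.

**Coverage exponent.** Consider a family of tasks, each with a pair $(\mu,\pi)$. Its *coverage exponent* is the supremum of the $\kappa\in[0,1]$ for which a single constant $C$ gives

$$P_\pi(E)\le C\,P_\mu(E)^\kappa$$

for all members and all events $E$. Moments of $\rho$ yield such bounds. If $\mathbb E_\pi\rho^p=\mathbb E_\mu\rho^{1+p}\le C$, then $C\ge1$, and Hölder's inequality gives

$$\mathbb E_\pi f\le C\,\big(\mathbb E_\mu f^{1/\kappa}\big)^\kappa\quad\text{for all }f\ge0,\qquad \kappa=\frac p{1+p}.\tag{2}$$

## 3 Analysis of Accumulated Importance Weights

In this section we compute the coverage exponent of ICQ. We then give a toy example that attains it. All proofs are in Appendix A.

### 3.1 Weight Propagation along a Trajectory

Define

$$\Lambda(\beta)=\max_{0\le v\le1}(1-v)(e^{\beta v}-1),\qquad \kappa^*(\beta)=\frac1{1+\Lambda(\beta)}.$$

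The maximizer $v_\beta$ solves $\beta(1-v)=1-e^{-\beta v}$, so $\beta(1-v_\beta)<1$. We have $\Lambda\sim\beta/4$ as $\beta\to0$, and $\Lambda\sim e^{\beta-1}/\beta$ as $\beta\to\infty$.

**Theorem 1.** *If $0<p<1/\Lambda(\beta)$, then for every task and every behavior policy the ICQ policy satisfies*

$$\mathbb E_\pi\rho^p\le C(\beta,p):=\inf_{b>\beta:\ p\Lambda(b)<1}\ \frac{b}{(b-\beta)(1-p\Lambda(b))}<\infty .$$

*If $p>1/\Lambda(\beta)$, this moment can grow exponentially with the horizon. The coverage exponent of the family of all ICQ policies with $R/\alpha=\beta$ is exactly $\kappa^*(\beta)$.*

The bound does not involve the horizon or the numbers of states, actions and agents. A weight differs from one only when the action changes the expected return. The expected return is a martingale confined to $[0,R]$, so it is unlikely to keep changing for long. The proof measures this with an explicit potential function.

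### 3.2 Toy Example

Let $R=1$ and $v=v_\beta$. Fix $0<\delta<1-v$, and put

$$v_\delta=\frac v{1-\delta},\qquad c=\frac{v_\delta-v}{1-v},\qquad \rho_+=1+\delta(e^{\beta v_\delta}-1).$$

One agent walks down a corridor of $T$ states. The action *quit* ends the episode with return 0. The action *go* ends it with return 1 with probability $c$, and otherwise advances. At the end of the corridor, a lottery pays 1 with probability $v$ and 0 otherwise. The behavior policy goes with probability $(1-\delta)/\rho_+$.

By backward induction, *go* has value $v_\delta$, the ICQ policy quits with probability $\delta$, and every state has value $v$. Let $E$ be the event of reaching the lottery. Then

$$P_\pi(E)=\sigma^T,\qquad P_\mu(E)=(\sigma/\rho_+)^T,\qquad \sigma=(1-\delta)(1-c)=1-\frac\delta{1-v}.$$

Therefore $P_\pi(E)=P_\mu(E)^{\kappa_\delta}$, where

$$\kappa_\delta=\frac{\log\sigma}{\log(\sigma/\rho_+)}\longrightarrow\kappa^*(\beta)\quad\text{as }\delta\to0.\tag{3}$$

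Along $E$, each action raises the value and each transition takes the gain back. The weight grows while the value stays in place.

## 4 Extrapolation Error under the Implicit Constraint

### 4.1 The Error Rate of ICQ

ICQ is solved in an estimated task $\hat M$ and deployed in the true task $M$. Hats denote quantities computed in $\hat M$. Both tasks have returns in $[0,R]$, and we set $\pi=\mu$ at histories that $\mu$ cannot reach in $\hat M$. The next lemma needs a moment bound only in $\hat M$, where Theorem 1 applies exactly.

**Lemma 1.** *Suppose $\hat{\mathbb E}_\pi\rho^p\le C$ with $0<p\le1$, and let $\kappa=p/(1+p)$. Then*

$$|\hat J(\pi)-J(\pi)|\le CR\,(4H^2)^\kappa,\qquad H^2=\sum_\omega\Big(\sqrt{\hat P_\mu(\omega)}-\sqrt{P_\mu(\omega)}\Big)^2 .$$

Now consider a fully observed task with a fixed initial state, whose states include the time step. The dataset consists of $N$ independent trajectories, which may come from different policies. *Tabular ICQ* solves (1) with the empirical outcome frequencies $\hat P(r,s'\mid s,\boldsymbol a)$ and the empirical action frequencies $\hat\mu(\boldsymbol a\mid s)$. It returns a policy $\hat\pi$, arbitrary at unseen states, and its estimated return $\hat J$.

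The extrapolation error is $|\hat J-J(\hat\pi)|$. This is the error $\epsilon_{\rm MDP}$ of [1, 2] at the start of the episode. Let $k(s,\boldsymbol a)$ be the number of possible outcomes $(r,s')$ of a pair, and put

$$d=\sum_{s,\boldsymbol a}\big(k(s,\boldsymbol a)-1\big).$$

**Theorem 2.** *Fix $\beta>0$.*

*(a) Let $0<\kappa\le1/2$ and $\kappa<\kappa^*(\beta)$. In every such task,*

$$\mathbb E\,|\hat J-J(\hat\pi)|\le C\Big(\beta,\frac\kappa{1-\kappa}\Big)\,R\,\Big(\frac{4d}N\Big)^{\kappa}.$$

*(b) Let $\kappa>\min\{1/2,\kappa^*(\beta)\}$. For all large $N$ there are a task with two actions, $O(\log N)$ states and $d=O(\log N)$, and a behavior policy, such that*

$$\mathbb E\,|\hat J-J(\hat\pi)|\ge R\,N^{-\kappa}.$$

*Part (b) remains true if $\hat J$ is replaced by any other estimator of $J(\hat\pi)$.*

The square-root rate is thus lost at the root of $\Lambda(\beta)=1$, which is $\beta\approx2.08$.

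Part (a) is also a safe improvement guarantee. Exponential re-weighting raises a mean, so by backward induction $\hat J$ is at least the average return in the dataset. Hence $\mathbb EJ(\hat\pi)$ falls below the behavior return by at most the bound in (a).

**Comparison with previous methods.** The greedy in-sample backup of [2] has no such rate. Suppose one action pays $3R/4$, and a second, played with probability $1/N$, pays $0$ or $R$ with equal probability. With probability tending to $1/(2e)$, the second action is seen once and pays $R$. The error is then $R/2$.

In contrast, the in-sample log-sum-exp backup [3, 4] is far more robust than ICQ at low temperature. Its exponent is at least of order $1/\beta$, while $\kappa^*(\beta)\sim\beta e^{1-\beta}$.

**Remark 1.** *If the next-state value is $\alpha\log\mathbb E_\mu e^{Q/\alpha}$, then the policy $\pi\propto\mu e^{Q/\alpha}$ satisfies $\mathbb E_\pi\rho^{1/\beta}\le\beta+2$. Its coverage exponent is at least $1/(1+\beta)$.*

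### 4.2 Extending the Analysis to Decentralized Execution

Let $\mu=\prod_i\mu^i(a^i\mid\tau^i)$. ICQ-MA chooses the product policy $\bar\pi$ that minimizes $D_{\rm KL}(\pi\,\|\,\bar\pi)[\boldsymbol\tau]$ on average over the data distribution [1, Theorem 3]. The minimizer is

$$\bar\pi^i(a\mid\tau^i)=\mathbb E_\mu\big[\pi(a^i=a\mid\boldsymbol\tau)\bigm|\tau^i\big].\tag{4}$$

We call it the *ICQ-MA actor*. To compute it, [1] assumes the decomposition

$$Q(\boldsymbol\tau,\boldsymbol a)=\sum_iw^i(\boldsymbol\tau)Q^i(\tau^i,a^i)+b(\boldsymbol\tau),\qquad w^i\ge0.\tag{5}$$

If (5) holds and every agent sees $\boldsymbol\tau$, then $\bar\pi=\pi$, and Theorem 1 applies for any $n$. Private observations change the answer. Let $\kappa_n(\beta)$ be the coverage exponent of all ICQ-MA actors with $n$ agents and $R/\alpha=\beta$.

**Theorem 3.** *(a) Suppose $(n-1)\beta^2>16$. There is $c=c(n,\beta)>0$ such that, for every large $T$, some task of horizon $T$, some product behavior policy and some event $E$ satisfy*

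$$P_{\bar\pi}(E)\ge c,\qquad P_\mu(E)\le e^{-cT}.$$

*In particular, $\kappa_n(\beta)=0$.*

*(b) If $n\to\infty$ and $\beta\sqrt n\to\xi\in[0,\infty)$, then*

$$\kappa_n(\beta)\longrightarrow(1-\xi/4)_+^2 .$$

*Both statements remain true if only tasks satisfying (5) are allowed.*

In (a), a model that is wrong only about the return on $E$ has $H^2\le2e^{-cT}$. It can still overestimate the return of its own actor by $cR$. In (b), the positive result is a moment bound, so Lemma 1 applies. For large teams it gives an error of order $H$ when $\xi<4-2\sqrt2$.

The failure in (a) comes from the beliefs in (4), which are computed under $\mu$. Each agent dismisses a situation as very unlikely, because it would require all its teammates to keep deviating from the data. At execution, all of them do deviate. Computing beliefs under the executed policy prevents the collapse.

**Remark 2.** *Let a product policy satisfy $\pi^i(a\mid\tau^i)\propto\mu^i(a\mid\tau^i)\exp(\mathbb E_\pi[G\mid\tau^i,a]/\alpha)$ for every $i$. Then $\mathbb E_\pi\rho^p\le C(\beta,np)$ whenever $0<np<1/\Lambda(\beta)$. The coverage exponent of these policies is at least $1/(1+n\Lambda(\beta))$.*

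## 5 Related Work

**Offline RL.** The error bound in [1] is stated for deterministic tasks, in terms of transitions from seen to unseen pairs. Analyses of the softmax operator [5, 6] study its non-contraction and its distance from the greedy backup. Standard finite-sample guarantees depend on a coverage coefficient [7]. This includes the nearly horizon-free bounds of Ren et al. [8], who also assume a bounded total return. For general target policies, trajectory weights can have variance exponential in the horizon [9].

**KL regularization.** The closest recent works study the KL-regularized objective, whose backup is log-sum-exp [10, 11]. Liu [11] treats stochastic transitions with energy and exponential-moment estimates, which are close in spirit to ours. They are used under a condition on the temperature, and other temperatures are reached after a burn-in condition on the visit counts. Theorems 1 and 2 concern the ICQ backup, hold at every temperature without such a condition, and have matching lower bounds.

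**Multi-agent learning.** Chen and Zhang [12] obtain guarantees without pessimism in one-step games, with a density factor $e^{n\beta}$. Wang et al. [13] show that a misspecified linear decomposition can diverge offline. Theorem 3(a) occurs even when the decomposition is exact.

**Martingale inequalities.** Stochastic exponentials of BMO martingales are known to satisfy a reverse Hölder inequality with *some* exponent, under suitable conditions on the jumps [14, 15]. This is the qualitative principle behind Theorem 1. We use Burkholder's method of special functions [16], and the toy example adapts his extremal transforms of bounded martingales. Appendix A.5 uses Khas'minskii's exponential-moment argument and a standard Hölder splitting (see [15]). To our knowledge, the exponents in Theorems 1–3 are new.

## 6 Numerical Values

The table evaluates the formulas above. We ran no experiments.

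| $\beta=R/\alpha$ | 0.2 | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| $\Lambda(\beta)$ | 0.053 | 0.33 | 0.93 | 2.15 | 10.7 | 810 |
| Coverage exponent $\kappa^*$ | 0.95 | 0.75 | 0.52 | 0.32 | 0.085 | 0.0012 |
| Error exponent | 0.5 | 0.5 | 0.5 | 0.32 | 0.085 | 0.0012 |

The StarCraft II experiments of [1] have returns up to 20, $\alpha\ge100$ and at most 27 agents. Thus $\beta\le0.2$ and $\beta\sqrt n\le1.04$, which is on the safe side of both transitions. This comparison is only indicative, since that implementation uses discounting, neural networks and a mini-batch normalizer.

## 7 Conclusion

The per-decision constraint of ICQ implies a constraint on whole trajectories, with an exact exponent that does not depend on the horizon. This exponent determines the worst-case rate of the extrapolation error in the sample size. The decentralized actor retains a positive exponent up to about $16(\alpha/R)^2$ agents and loses it afterwards.

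We have not optimized the dependence on $d$, which can grow with the joint action space. The exact value of $\kappa_n(\beta)$ for a fixed $n\ge2$ with $(n-1)\beta^2\le16$ also remains open.

## A Detailed Proof

### A.1 Proof of Theorem 1

**Lemma 2.** *Let $p,b>0$ with $p\Lambda(b)<1$. There is a concave function $W$ on $[0,b]$ such that*

$$(1-p\Lambda(b))(b-y)\le W(y)\le b-y,\tag{6}$$

*and such that every random variable $Y\in[0,b]$ with mean $y$ satisfies*

$$\mathbb E\big[(ze^{Y-y})^p\,W(Y)\big]\le W(y),\qquad z=\mathbb Ee^{y-Y}.\tag{7}$$

*Proof.* Put $q=1+p$ and $u_0=\max\{0,b-2/q\}$. Define

$$L_u(y)=b-y-p(b-u)(e^{u-y}-1),\qquad W_u(y)=e^{p(u-y)}L_u(y),\qquad W(y)=\min_{u_0\le u\le b}W_u(y).$$

The function $W$ is continuous. Taking $u=y$ shows that $W(y)\le b-y$ on $[u_0,b]$.

*The minimizer.* Write $x=u-y$ and $s=q(b-u)\in[0,2]$. Then

$$\partial_uW_u(y)=pe^{px}\big[x+(1-s)(e^x-1)\big].$$

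For $x<0$ the bracket is at most $x-(e^x-1)<0$. Hence every minimizer has $x\ge0$, and in particular $W(b)=0$.

Suppose $x>0$. At $u=b$ the bracket is positive. At $u=u_0$ we have $u_0>0$, so $s=2$ and the bracket is negative. A minimizer with $x>0$ is therefore a stationary point. So every minimizer satisfies one of

$$\text{(i) } x=0,\qquad\qquad\text{(ii) } x>0\ \text{ and }\ s(e^x-1)=x+e^x-1 .$$

*Concavity.* Differentiating twice in $y$ gives

$$W_u''(y)=pe^{px}\big[2+px+ps-qse^x\big].$$

Fix $y\in(0,b)$ and a minimizer $u$. In case (ii) the bracket equals $2-s-x-q(e^x-1)$. This is negative, because $s+x=1+x/(1-e^{-x})\ge2$. In case (i) with $y=u_0$ we have $s=2$, and the bracket is zero. In case (i) with $y>u_0$, the affine function $y'\mapsto b-y'$ touches $W$ from above at $y$.

So at every interior point, $W$ is locally touched from above by a smooth function whose second derivative there is nonpositive. If $W$ were not concave, then $W(y)-\ell(y)-\varepsilon y^2$ would have an interior local minimum for some affine $\ell$ and some $\varepsilon>0$. The touching function would have second derivative at least $2\varepsilon$ at that point, a contradiction.

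*Proof of (6).* For every $u$ we have $L_u(0)\ge b(1-p\Lambda(b))>0$. Hence $W(0)\ge b(1-p\Lambda(b))$. Concavity and $W(b)=0$ imply that $W(y)/(b-y)$ is nondecreasing. This ratio is at least $1-p\Lambda(b)$ at $0$, and at most $1$ near $b$.

*Proof of (7).* Let $u$ be a minimizer at $y$. In both cases (i) and (ii),

$$L_u(y)-(b-u)e^x=x-s(e^x-1)\le0 .$$

By Jensen's inequality, $z\ge1$. Since $W\le W_u$, the left side of (7) is at most

$$z^pe^{px}\,\mathbb EL_u(Y)=z^pe^{px}\big[L_u(y)-p(b-u)e^x(z-1)\big]\le W(y)\,z^p\big(1-p(z-1)\big).$$

Finally, $W(y)\ge0$ and $z^p(1-p(z-1))\le z^pe^{-p(z-1)}\le1$. ∎

*Proof of Theorem 1.* By continuity of $\Lambda$, there is $b>\beta$ with $p\Lambda(b)<1$. Reveal $\boldsymbol\tau_1,\boldsymbol a_1,\boldsymbol\tau_2,\boldsymbol a_2,\dots$ in order. The conditional expectations of $G/\alpha$ under $P_\pi$ form a martingale in $[0,\beta]$.

Suppose an action moves this martingale from $y$ to $Y$. By (1), $\rho_t$ is proportional to $e^Y$. Also $\mathbb E_\pi[1/\rho_t\mid\boldsymbol\tau_t]=1$. Therefore

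$$\rho_t=ze^{Y-y},\qquad z=\mathbb E_\pi[e^{y-Y}\mid\boldsymbol\tau_t].$$

Multiply $W$ of the martingale by the $p$-th power of the weight accumulated so far. The result is a supermartingale, by (7) at action steps and by concavity at observation steps. Applying (6) at the first and last steps gives

$$(1-p\Lambda(b))(b-\beta)\,\mathbb E_\pi\rho^p\le b .$$

By (2), the coverage exponent is at least $\kappa^*$. By (3), it is at most $\kappa^*$. In the toy example $\mathbb E_\pi\rho^p\ge(\sigma\rho_+^p)^T$, and

$$\sigma\rho_+^p=1+\delta\,\frac{p\Lambda(\beta)-1}{1-v}+O(\delta^2).$$

This exceeds 1 for small $\delta$ when $p>1/\Lambda(\beta)$. ∎

### A.2 Proof of Lemma 1

The weight $\rho$ is the same function of the trajectory in both tasks. Put $f=(1-P_\mu/\hat P_\mu)_+$ on the support of $\hat P_\mu$. The total variation distance between $\hat P_\pi$ and $P_\pi$ is then $\hat{\mathbb E}_\pi f$, so the error is at most $R\,\hat{\mathbb E}_\pi f$. Since $\kappa\le1/2$,

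$$f^{1/\kappa}\le f^2\le4\Big(1-\sqrt{P_\mu/\hat P_\mu}\Big)^2 .$$

Thus $\hat{\mathbb E}_\mu f^{1/\kappa}\le4H^2$. Now apply (2) in $\hat M$. ∎

### A.3 Proof of Theorem 2

**Part (a).** Every trajectory of $\hat M$ is feasible in $M$, so its return lies in $[0,R]$. Theorem 1 and Lemma 1 apply with behavior policy $\hat\mu$. By Jensen's inequality, it suffices to show $\mathbb EH^2\le d/N$.

Let $N(s,\boldsymbol a)$ be the visit count. By induction on time, $\hat\mu$ visits $(s,\boldsymbol a)$ in $\hat M$ with probability $N(s,\boldsymbol a)/N$. The chain rule gives

$$H^2\le D_{\rm KL}(\hat P_{\hat\mu}\|P_{\hat\mu})=\frac1N\sum_{s,\boldsymbol a}N(s,\boldsymbol a)\,D_{\rm KL}\big(\hat P(\cdot\mid s,\boldsymbol a)\,\|\,P(\cdot\mid s,\boldsymbol a)\big).$$

Condition on all data up to and including the actions at the time step of $s$. The outcomes at $(s,\boldsymbol a)$ are then independent draws from $P(\cdot\mid s,\boldsymbol a)$. The KL divergence is at most the $\chi^2$ divergence, whose conditional mean is $(k(s,\boldsymbol a)-1)/N(s,\boldsymbol a)$ for a visited pair. Summing proves the claim.

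**Part (b).** Take $R=1$, and first suppose $\kappa>\kappa^*$. In the toy example, choose $\delta$ and $\eta\in(0,1)$ so small that

$$\kappa_\delta+\eta<\kappa,\qquad \theta:=\sigma(1+\beta\delta v_\delta)<1 .$$

The second condition can be met because $\beta v(1-v)<1$. Let $T$ be the largest integer with $N(\sigma/\rho_+)^T\ge N^\eta$. Then $T=O(\log N)$, $d=T+1$ and $\sigma^T\ge N^{-\kappa_\delta}$.

Call this task $M_0$. Let $M_1$ have lottery probability $v+N^{-\eta}$, with everything else, including $\mu$, unchanged. The expected number of lottery draws in the dataset is $O(N^\eta)$. The KL divergence between the two dataset laws is therefore $O(N^{-\eta})$, and their total variation distance tends to zero.

Under $M_0$, consider the number of visits to each corridor state and to the lottery, the number of *go* actions at each state, and the number of lottery wins. Each is binomial with mean at least $vN^\eta$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ all have relative error at most $N^{-\eta/3}$. Call such datasets good. On them, all empirical probabilities have error $O(N^{-\eta/3})$.

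Tabular ICQ computes $\hat V_t=F(\hat V_{t+1};\hat m_t,\hat c_t)$, where $\hat m_t$ is the frequency of *go*, $\hat c_t$ estimates $c$, and

$$F(V;m,c)=\frac{me^{\beta Q}\,Q}{me^{\beta Q}+1-m},\qquad Q=c+(1-c)V .$$

At $V=v$ and the true parameters, $F=v$ and $\partial_VF=\theta$. Fix $\theta'\in(\theta,1)$. On a good dataset, as long as $\hat V_{t+1}$ lies in a fixed small neighborhood of $v$,

$$|\hat V_t-v|\le\theta'|\hat V_{t+1}-v|+O(N^{-\eta/3}).$$

Backward induction gives $\max_t|\hat V_t-v|=O(N^{-\eta/3})$. Hence, in either task, $\hat\pi$ reaches the lottery with probability $(\sigma+O(N^{-\eta/3}))^T\ge\sigma^T/2$ for large $N$. On good datasets, therefore,

$$|\hat J-J_0(\hat\pi)|+|\hat J-J_1(\hat\pi)|\ge J_1(\hat\pi)-J_0(\hat\pi)\ge\tfrac12N^{-\eta-\kappa_\delta}.$$

Sum this inequality against the pointwise minimum of the two dataset laws, which gives the good datasets mass $1-o(1)$. One of the two expected errors is at least $N^{-\kappa}$ for large $N$. No property of $\hat J$ was used.

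If $\kappa>1/2$, use the lottery alone, with success probabilities $1/2$ and $1/2+N^{-\eta}$ for some $\eta\in(1/2,\kappa)$. The dataset laws again have vanishing distance, and the returns differ by $N^{-\eta}$. ∎

### A.4 Proof of Theorem 3: The Construction

Take $R=1$ and $n\ge2$.

**A walk.** Let $h=1/(2m)$ for an integer $m\ge3$. A position $x$ starts at $1/4$ and moves on the grid $\{1/4,1/4+h,\dots,3/4\}$. The actions $\pm$ move it by $\pm h$. An attempt to leave the grid is a *bump*. With probability $1-4h$, a bump leaves $x$ unchanged. Otherwise it ends the episode, with return 0 at the lower end and 1 at the upper end. After $T$ steps the return is $x$.

Let $\mu_0(\pm)\propto e^{\mp\beta h}$, and let $u$ be the uniform distribution on $\{+,-\}$. By backward induction, the ICQ values for the behavior policy $\mu_0$ are $Q(x,\pm)=x\pm h$, and the ICQ policy is $u$.

Let $b_t$ be the number of bumps in the first $t$ actions. It is a function of the action sequence. For independent actions with a full-support law $\nu$, the ergodic theorem gives $b_t/t\to\bar b(\nu)$ almost surely. The rate $\bar b$ is continuous in $\nu$, and $\bar b(u)=2h/(1+2h)$. Suppose that

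$$(n-1)\,D_{\rm KL}(\nu\|\mu_0)>\bar b(\nu)\log\frac1{1-4h}.\tag{8}$$

**Typical sequences.** Fix $\eta>0$. Let $\mathcal A_t$ be the set of action sequences of length $t$ such that, for all $j\le t$,

$$\big|\#\{l\le j:a_l=+\}-j\nu(+)\big|\le\eta j+K,\qquad b_j\le(\bar b(\nu)+\eta)j+K .$$

By almost sure convergence, we can choose $K\ge1$ so that $\nu(\mathcal A_t)\ge1/2$ for all $t$. Here an action distribution also denotes the law of independent draws from it. The first condition controls the likelihood ratio on $\mathcal A_t$, so

$$\log\nu'(\mathcal A_t)=-t\,D_{\rm KL}(\nu\|\nu')+O(\eta t+K)\qquad\text{for }\nu'\in\{\mu_0,u\}.\tag{9}$$

The implied constant does not depend on $t$, $\eta$ or $K$.

**The task.** Nature draws mode $0$ with probability $\varepsilon$, and each mode $j\in\{1,\dots,n\}$ with probability $(1-\varepsilon)/n$.

- In mode $j\ge1$, only agent $j$ is on duty. It controls the walk, and the other actions are ignored.
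- In mode $0$, all agents are on duty and the return is 1. The episode continues after step $t<T$ exactly when every agent's action sequence lies in $\mathcal A_t$. The hidden state records these sequences.

An agent observes only whether it is on duty and whether the episode is still running. Every agent has behavior policy $\mu_0$.

The joint history reveals the mode. Hence (5) holds, with $w^i$ the indicator of mode $i$, $Q^i=x(\tau^i)\pm h$, and $b$ the indicator of mode $0$. In mode $i$, the ICQ policy gives agent $i$ the distribution $u$.

**The actor.** Consider an agent on duty after $t$ steps of a running episode, with its sequence in $\mathcal A_t$. Under $\mu$, its posterior odds of mode $0$ are

$$\frac{n\varepsilon}{1-\varepsilon}\cdot\frac{\mu_0(\mathcal A_t)^{n-1}}{(1-4h)^{b_t}} .$$

Choose $\eta$ small, then $K$, then $\varepsilon$ small. By (8) and (9), these odds are at most $\theta_t=\frac12e^{-\gamma t}$ for some $\gamma>0$. None of the choices depends on $T$. By (4), the agent then plays each action with probability at least $(1-\theta_t)/2$.

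Let $E$ be the event that the mode is $0$ and all $n$ sequences lie in $\mathcal A_T$. Then

$$P_\mu(E)=\varepsilon\,\mu_0(\mathcal A_T)^n,\qquad P_{\bar\pi}(E)\ge\varepsilon\,u(\mathcal A_T)^n\prod_{t\ge0}(1-\theta_t)^n .\tag{10}$$

The infinite product is positive. Using (9), and letting $T\to\infty$ and then $\eta\to0$, we obtain

$$\kappa_n(\beta)\le\frac{D_{\rm KL}(\nu\|u)}{D_{\rm KL}(\nu\|\mu_0)}\qquad\text{whenever (8) holds.}\tag{11}$$

**Proof of (a).** Take $\nu=u$. As $h\to0$, the left side of (8) is $(n-1)\log\cosh(\beta h)\sim(n-1)\beta^2h^2/2$. The right side is asymptotic to $8h^2$. So (8) holds for small $h$. Since $u(\mathcal A_T)\ge1/2$, the claim follows from (9) and (10).

**Upper bound in (b).** The case $\xi=0$ is trivial, and the case $\xi>4$ follows from (a). Otherwise fix $s>4/\xi$ and take $\nu(\pm)\propto e^{\pm(s-1)\beta h}$. For fixed $h$, as $\beta\to0$,

$$D_{\rm KL}(\nu\|\mu_0)\sim\tfrac12s^2\beta^2h^2,\qquad D_{\rm KL}(\nu\|u)\sim\tfrac12(s-1)^2\beta^2h^2,\qquad \bar b(\nu)\to\bar b(u).$$

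The two sides of (8) tend to $s^2\xi^2h^2/2$ and $8h^2(1+O(h))$. So (8) holds for small fixed $h$ and large $n$. By (11), $\limsup\kappa_n\le(1-1/s)^2$. Now let $s\downarrow4/\xi$. ∎

### A.5 Proof of Theorem 3: The Moment Bound

It remains to show $\liminf\kappa_n\ge(1-\xi/4)^2$ for $\xi<4$. We do not assume (5). We take $\beta\le1$, and unmarked expectations are under $P_\mu$. We use the entropy inequality

$$\mathbb E_\nu f\le D_{\rm KL}(\nu\|P)+\log\mathbb E_Pe^f.$$

Let $V_t=\mathbb E_\pi[G/R\mid\boldsymbol\tau_t]$ and $Q_t=\mathbb E_\pi[G/R\mid\boldsymbol\tau_t,\boldsymbol a_t]$, and set $V_{T+1}=Q_T$. Transitions do not depend on the policy, so $\mathbb E[V_{t+1}\mid\boldsymbol\tau_t,\boldsymbol a_t]=Q_t$. By (4), the actor has trajectory weight

$$\bar\rho=\prod_{i,t}\rho^i_t,\qquad \rho^i_t=\mathbb E[\rho_t\mid\tau^i_t,a^i_t]\in[e^{-\beta},e^\beta].$$

Put $\chi^i_t=\operatorname{Var}(\rho_t^i\mid\tau^i_t)$ and $X=\frac12\sum_{i,t}\chi^i_t$.

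**Step 1: linearization.** Let $\bar Q_t=\mathbb E[Q_t\mid\boldsymbol\tau_t]$, $D_t=Q_t-\bar Q_t$ and $S_t=\mathbb E[D_t^2\mid\boldsymbol\tau_t]$. Put $S_t^i=\mathbb E[S_t\mid\tau^i_t]$. The derivative of an exponentially tilted mean is the tilted variance, which here is at most $e^\beta S_t$. Hence

$$0\le V_t-\bar Q_t\le3\beta S_t.\tag{12}$$

It follows that

$$\mathbb E[(1-V_{t+1})^2\mid\boldsymbol\tau_t]\ge(1-\bar Q_t)^2+S_t\ge(1-V_t)^2+S_t .$$

Telescoping shows that $U_t=\mathbb E[\sum_{j\ge t}S_j\mid\tau^i_t]$ lies in $[0,1]$. Therefore

$$\mathbb E[1+U_{t+1}\mid\tau^i_t]=1+U_t-S_t^i\le(1+U_t)e^{-S^i_t/2},$$

and iteration gives

$$\mathbb E\exp\Big(\tfrac12\sum_tS^i_t\Big)\le2.\tag{13}$$

We have $\rho_t=e^{\beta D_t}/z$ with $1\le z\le1+\beta^2S_t$. So $|\rho_t-1-\beta D_t|\le\beta^2(D_t^2+2S_t)$, and this remainder has conditional second moment at most $9\beta^4S_t$. Put

$$\Delta^i_t=\mathbb E[D_t\mid\tau^i_t,a^i_t],\qquad v^i_t=\mathbb E[(\Delta^i_t)^2\mid\tau^i_t]\le S^i_t .$$

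The Jensen and Minkowski inequalities give

$$\chi^i_t\le\Big(\beta\sqrt{v^i_t}+3\beta^2\sqrt{S^i_t}\Big)^2\le\beta^2v^i_t+15\beta^3S^i_t.\tag{14}$$

**Step 2: an exponential moment of $X$.** Fix $k\in(2,4)$. For $y\in[0,1]$ and $r=k|y-\frac12|$, define

$$e^{\psi(y)}=\begin{cases}e^{-r^2/2},&r\le1,\\ e^{-1/2}(2-r),&r\ge1.\end{cases}$$

Then $\psi$ is $C^1$, $e^\psi$ is concave, and $\psi''\le-k^2$ except at two points. Choose $B$ with $|\psi|\le B$ and $|\psi'|+8\le B$. Fix $0<\eta\le1/B^2$.

Let $\nu$ be any trajectory law with $K=D_{\rm KL}(\nu\|P_\mu)<\infty$. Apply the chain rule to the divergence between the two laws of agent $i$'s own actions and observations. Let $A_i$ be the sum of its action terms, and $O_i$ the sum of its observation terms. Then

$$O_i\le K,\qquad \sum_iA_i\le K,\qquad \mathbb E_\nu\sum_tS^i_t\le2K+2.\tag{15}$$

The first bound is data processing, and the third follows from (13). For the second, conditioning on the entire past can only increase each action term, by convexity. Since $\mu$ is a product, the resulting terms sum to at most the divergence of the joint action.

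Now follow agent $i$ through the values

$$y_t=\mathbb E[V_t\mid\tau_t^i],\qquad \bar y_t=\mathbb E[Q_t\mid\tau^i_t],\qquad y_t'=\mathbb E[Q_t\mid\tau^i_t,a^i_t]=\bar y_t+\Delta^i_t .$$

The last equality holds because $a^i_t$ is independent of $\boldsymbol\tau_t$ given $\tau^i_t$. We bound the three kinds of increment of $\psi$.

- *From $y_t$ to $\bar y_t$.* By (12), the increment is at most $3B\beta S^i_t$.
- *From $y'_t$ to $y_{t+1}$.* This is a martingale step under $P_\mu$, and $e^\psi$ is concave. By the entropy inequality, these increments have total $\nu$-mean at most $O_i$.
- *From $\bar y_t$ to $y_t'$.* The increment is at most $g=\psi'(\bar y_t)\Delta^i_t-k^2(\Delta^i_t)^2/2$, and $|g|\le B|\Delta^i_t|\le B$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\log\mathbb E[e^{\eta g}\mid\tau^i_t]\le-\eta(k^2/2-\eta B^2)v^i_t$. These increments thus have total $\nu$-mean at most $A_i/\eta-(k^2/2-\eta B^2)\,\mathbb E_\nu\sum_tv^i_t$.

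All increments together sum to at least $-2B$. Summing over agents and using (15),

$$\Big(\frac{k^2}2-\eta B^2\Big)\,\mathbb E_\nu\sum_{i,t}v^i_t\le\Big(n+\frac1\eta\Big)K+6Bn\beta(K+1)+2Bn .$$

Combine this with (14) and (15). Since $n\beta^2\to\xi^2$ and $\beta\to0$,

$$\mathbb E_\nu X\le\Big(\frac{\xi^2}{k^2-2\eta B^2}+o(1)\Big)K+O(1),$$

uniformly over tasks and over $\nu$.

Fix $x\in(\xi^2/16,1)$. Taking $k$ near 4 and then $\eta$ small, we get $\mathbb E_\nu X\le xK+O(1)$ for large $n$. For $\nu\propto e^{X/x}P_\mu$ we have $\log\mathbb Ee^{X/x}=\mathbb E_\nu X/x-K$. Hence

$$\mathbb Ee^{X/x}=O(1).\tag{16}$$

**Step 3: moments of the weight.** Let $s=x^{-1/2}>1$ and $A=s(s-1)e^{\beta s}$. Each $\rho^i_t$ has conditional mean 1, so Taylor's theorem gives

$$\mathbb E[(\rho^i_t)^s\mid\tau^i_t]\le1+A\chi^i_t/2\le e^{A\chi^i_t/2}.$$

The agents act independently given the past. Therefore $\mathbb E[\bar\rho^{\,s}e^{-AX}]\le1$. Put $q=s/(1+Ax)$. By Hölder's inequality and (16),

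$$\mathbb E\bar\rho^{\,q}=\mathbb E\Big[(\bar\rho^{\,s}e^{-AX})^{\frac1{1+Ax}}\,(e^{X/x})^{\frac{Ax}{1+Ax}}\Big]=O(1).$$

We have $1/q\to2\sqrt x-x<1$. So (2) gives $\liminf\kappa_n\ge(1-\sqrt x)^2$. Letting $x\downarrow\xi^2/16$ completes the proof. ∎

### A.6 Proof of Remarks 1 and 2

**Remark 1.** Include past rewards in the soft values and divide by $\alpha$, so that they lie in $[0,\beta]$. Observation steps are martingale steps. An action step from $y$ to $Y$ has weight $e^{Y-y}$, and $\mathbb E_\mu e^Y=e^y$.

Put $p=1/\beta$ and $b=1/p+1/(1+p)$. The function $g(z)=z^{1+p}(b-\log z)$ has $g''(z)=-p(1+p)z^{p-1}\log z\le0$ for $z\ge1$. By Jensen's inequality,

$$\mathbb E_\pi\big[e^{p(Y-y)}(b-Y)\big]=e^{-(1+p)y}\,\mathbb E_\mu g(e^Y)\le b-y .$$

The supermartingale argument of Appendix A.1, with $W(y)=b-y$, now gives $\mathbb E_\pi\rho^p\le b/(b-\beta)=\beta+2$. ∎

**Remark 2.** Write $\rho=\prod_i\rho^i$, where $\rho^i$ is the product of agent $i$'s weights. Apply the proof of Theorem 1 to agent $i$'s own history. It gives $\mathbb E_\pi(\rho^i)^{np}\le C(\beta,np)$. Hölder's inequality over the $n$ agents, followed by (2), proves both claims. ∎
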